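# ONE SYNDROME PER GATE: A SHORT PROOF THAT SMOOTHING DOES NOT COMPRESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proves that a network of additions and smoothed minima needs size $q^\rho$ to approximate the inference value of a $q$-ary linear code with sublinear error on score rays, where $\rho$ is the interface dimension of the code. This note gives a simpler, self-contained proof with the same hypotheses and the same bound. Monomials are graded by the coordinates they use and by their syndrome. The lowest-degree part of the output is homogeneous in this grading, and homogeneity passes from a sum to its summands by one subtraction. Each relevant gate therefore imposes one linear condition on codewords, and a union bound finishes the proof. No parse contexts, cross-substitution, rectangles or convex separation are needed. The same induction determines the optimal size, for fixed $q$, up to a factor linear in the code length.

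## 1 Introduction

An inference layer for a nonempty relation $\mathcal R\subseteq\Sigma^X$ receives one score per coordinate and symbol, and returns the cost of the cheapest feasible word:

$$\Phi_{\mathcal R}(u)=\min_{r\in\mathcal R}\sum_{i\in X}u_{i,r_i}. \tag{1}$$

To make the layer differentiable, one can smooth each minimum in its dynamic program (Mensch & Blondel, 2018). Anonymous (2026), called *the source* below, shows that this saves no gates. Its main result is that every smoothed network $N$ with sublinear error for a linear code $\mathcal C\le\mathbb F_q^X$ satisfies

$$|N|\ \ge\ S_{\min}(\mathcal C)\ \ge\ q^{\rho(\mathcal C)}, \tag{2}$$

where $S_{\min}$ is the least size of an exact min-plus network. The two inequalities are its Theorems 6 and 13, and their combination is its Corollary 16. Both are proved here.

The first inequality already has a short proof, which I keep. The difficulty lies in the second, because a shared gate can be used in many contexts. The source exchanges subcomputations between contexts to show, in turn, that the gate has one degree, has one scope, and defines a rectangle. It then determines the largest rectangles in a code.

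These steps can be replaced by one observation:

> If an additive map is constant on a sumset $A+B$ of nonempty sets, then it is constant on $A$ and on $B$.

I apply it to the map that sends a monomial to its scope and its syndrome. Every codeword has scope $X$ and syndrome $0$, so the map is constant on the lowest-degree monomials of the output. The observation carries this property down the network one gate at a time, regardless of how often a gate is reused.

## 2 Inference Layers

Let $n=|X|$ and $q=|\Sigma|\ge2$. A *network* $N$ is a finite DAG with one output. Its leaves are literals $u_{i,a}$ or real constants. Its gates are binary additions or *deformed minima*, meaning functions $\psi:\mathbb R^2\to\mathbb R$ with $\sup|\psi-\min|<\infty$. Each gate may have its own $\psi$. The size $|N|$ is the number of literals and gates, and $N_v(u)$ is the value at node $v$.

Fix a score domain, either $\mathbb R^{X\times\Sigma}$ or $\mathbb R_{\ge0}^{X\times\Sigma}$. The network *realizes* $\mathcal R$ if, for every $u$ in the domain,

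$$|N(tu)-\Phi_{\mathcal R}(tu)|=o(t)\qquad(t\to\infty). \tag{3}$$

Let $S_{\min}(\mathcal R)$ be the least size of a network that has $\psi=\min$ throughout and equals $\Phi_{\mathcal R}$ on the domain. Such a network satisfies (3).

For a word $r$ and $L\subseteq X$, put $\chi_r^L=\sum_{i\in L}e_{i,r_i}$ and $\chi_r=\chi_r^X$, where the $e_{i,a}$ are unit vectors. Thus $\Phi_{\mathcal R}(u)=\min_{r\in\mathcal R}\langle u,\chi_r\rangle$.

## 3 Bounded Deformations and Their Exponents

This section holds for every relation. Its arguments are known, and are given in full to keep the proof self-contained.

### 3.1 Transfer to the hard network

Give each node $v$ a finite nonempty set $A_v\subset\mathbb Z_{\ge0}^{X\times\Sigma}$ of *exponents*:

$$A_v=\begin{cases}\{e_{i,a}\},& v=u_{i,a},\\ \{0\},& v\text{ a constant},\\ A_w+A_{w'},& v=w+w',\\ A_w\cup A_{w'},& v=\psi(w,w').\end{cases}$$

**Theorem 1** (source, Theorem 6). *If $N$ realizes $\mathcal R$, then on the score domain*

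$$\min_{\alpha\in A_{\rm out}}\langle u,\alpha\rangle=\Phi_{\mathcal R}(u), \tag{4}$$

*and $|N|\ge S_{\min}(\mathcal R)$.*

*Proof.* Replace every $\psi$ by $\min$ and every constant by $0$. Node $v$ then computes $f_v(u)=\min_{\alpha\in A_v}\langle u,\alpha\rangle$. By induction, $N_v-f_v$ is a bounded function, because $+$ and $\min$ are Lipschitz and each $\psi-\min$ is bounded. Hence $N(tu)/t\to f_{\rm out}(u)$. By (3), this limit is $\Phi_{\mathcal R}(u)$. So the modified network is exact, and it has size $|N|$. □

### 3.2 Exponents of least degree

The *degree* $|\alpha|$ is the sum of the entries of $\alpha$. Let $M_v$ be the set of elements of least degree in $A_v$. Degrees add, so

$$M_{w+w'}=M_w+M_{w'},\qquad M_{\psi(w,w')}\in\{M_w,\ M_{w'},\ M_w\cup M_{w'}\}. \tag{5}$$

The next proof is that of Jukna (2015, Lemma 2), with finite test scores.

**Lemma 2.** *If $N$ realizes $\mathcal R$, then $M_{\rm out}=\{\chi_r:r\in\mathcal R\}$.*

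*Proof.* Given $\alpha\in A_{\rm out}$, let $u$ be $0$ on the support of $\alpha$ and $1$ elsewhere. By (4), $\Phi_{\mathcal R}(u)=0$, so $\alpha\ge\chi_r$ entrywise for some $r\in\mathcal R$. Thus $|\alpha|\ge n$, with equality only if $\alpha=\chi_r$.

Given $r\in\mathcal R$, let $u$ be $1$ on the support of $\chi_r$ and $2$ elsewhere. By (4), some $\alpha\in A_{\rm out}$ has $n=\langle u,\alpha\rangle\ge|\alpha|$. By the first paragraph, $\alpha=\chi_{r'}$ for a word $r'$. The only word of cost $n$ is $r$, so $\chi_r\in A_{\rm out}$. □

Both test scores are nonnegative, so this covers both score domains.

## 4 The Barrier for Linear Codes

### 4.1 Interface dimension

Let $\mathcal C=\ker H\le\mathbb F_q^X$, where $n\ge2$ and $H$ has columns $h_i\in\mathbb F_q^m$. For $L\subseteq X$, let $\mathcal C_L$ be the subcode supported in $L$, and put

$$\lambda(L)=\dim\mathcal C-\dim\mathcal C_L-\dim\mathcal C_{X\setminus L}.$$

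A *branch tree* has leaf set $X$ and internal vertices of degree three. Deleting an edge $e$ splits the leaves into a set $L_e$ and its complement. The interface dimension is $\rho=\min_T\max_{e\in T}\lambda(L_e)$, with the minimum taken over branch trees.

Write $c_L$ for the word $c$ with its entries outside $L$ set to zero. For $c\in\mathcal C$, the equation $Hc_L=0$ says that $c_L\in\mathcal C$, or equivalently that $c\in\mathcal C_L\oplus\mathcal C_{X\setminus L}$. Therefore

$$\lambda(L)\ \text{ is the rank of the linear map }\ c\mapsto Hc_L\ \text{ on }\mathcal C. \tag{6}$$

**Theorem 3** (source, Theorem 13 and Corollary 16). *On either score domain, every network that realizes $\mathcal C$ has size at least $q^\rho$. In particular, $S_{\min}(\mathcal C)\ge q^\rho$.*

### 4.2 One syndrome per gate

Define an additive map $\sigma:\mathbb Z^{X\times\mathbb F_q}\to\mathbb Z^X\times\mathbb F_q^m$ by $\sigma(e_{i,a})=(e_i,\,a h_i)$. Then

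$$\sigma(\chi_c^L)=(\mathbf 1_L,\ Hc_L).$$

Call a node $v$ *homogeneous* if $\sigma$ is constant on $M_v$, and call that constant its *state* $\sigma(v)$. A *cluster* of a rooted tree is the set of leaves at or below one vertex.

**Lemma 4.** *Let $v$ be homogeneous, and suppose that $\chi_c^L\in M_v$ with $L\neq\varnothing$. Then there is a rooted binary tree with leaf set $L$ such that, for each cluster $K$, the pair $(\mathbf 1_K,Hc_K)$ is the state of a homogeneous literal or addition gate.*

*Proof.* Use induction on $v$ in topological order. Since $L\ne\varnothing$, the node is not a constant. If it is a literal, take the one-vertex tree.

Let $v=\psi(w,w')$. By (5), one child, say $w$, satisfies $\chi_c^L\in M_w\subseteq M_v$. This child is homogeneous, and its tree works.

Let $v=w+w'$, and fix $\beta\in M_{w'}$. By (5), every $\alpha\in M_w$ satisfies

$$\sigma(\alpha)=\sigma(v)-\sigma(\beta). \tag{7}$$

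So $w$ is homogeneous, and by symmetry so is $w'$. Exponents are nonnegative integer vectors, so (5) also gives a partition $L=J\sqcup J'$ with $\chi_c^J\in M_w$ and $\chi_c^{J'}\in M_{w'}$. If one part is empty, use the tree for the other. Otherwise join the two trees under a new root. The only new cluster is $L$, and $(\mathbf 1_L,Hc_L)=\sigma(v)$. □

*Proof of Theorem 3.* By Lemma 2, the output is homogeneous with state $(\mathbf 1_X,0)$, and Lemma 4 applies to it with $L=X$ and any $c\in\mathcal C$. Suppressing the root of the resulting tree gives a branch tree in which every edge cuts off a cluster. Some cluster $K$ therefore has $\lambda(K)\ge\rho$.

So every codeword solves $Hc_K=s$ for the state $(\mathbf 1_K,s)$ of some literal or addition gate with $\lambda(K)\ge\rho$. Each node supplies at most one such equation. By (6), each equation holds for at most a fraction $q^{-\rho}$ of the codewords. There must be at least $q^\rho$ such nodes. □

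This completes the proof of (2).

### 4.3 A matching upper bound

An addition gate fixes the states of both its children. Counting with both gives a sharper bound.

Let $n\ge3$. An internal vertex $x$ of a branch tree splits $X$ into three parts $K,K',K''$. Put

$$\kappa_x=\dim\mathcal C-\dim\mathcal C_K-\dim\mathcal C_{K'}-\dim\mathcal C_{K''},\qquad \kappa=\min_T\max_x\kappa_x.$$

The number $\kappa_x$ is the local constraint dimension of Forney (2003), from which Kashyap (2009) defines the treewidth of a code.

**Proposition 5.** *We have $\rho\le\kappa\le2\rho$. Every network that realizes $\mathcal C$ has at least $q^\kappa$ addition gates, and*

$$q^\kappa\ \le\ S_{\min}(\mathcal C)\ \le\ 2n(q+q^\kappa). \tag{8}$$

The proof is in Appendix A. It recovers the source's upper bound $O(nq+nq^{2\rho})$ and identifies the correct exponent between $\rho$ and $2\rho$.

## 5 Related Work

The statement (2) and the limit argument in Theorem 1 belong to the source. Passing to monomials of least degree is the lower-envelope method of Jerrum & Snir (1982). Jukna (2015) replaced their use of Farkas' lemma by test scores, as in Lemma 2. He also records that a monotone circuit with homogeneous output is homogeneous at every gate. Equation (7) is that principle for a finer grading.

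The two components of the grading are classical. The first is the usual set-multilinear degree. The second is the partial syndrome that labels trellis states in Bahl et al. (1974) and Wolf (1978). The contribution here is to use this pair as a grading of an arbitrary network, in place of the rectangle argument.

The closest earlier argument is that of de Colnet & Mengel (2021), for Tseitin formulas and decomposable Boolean circuits (DNNFs). They obtain a branch decomposition from a proof tree, attach a rectangle to a wide cut, and show that the rectangle fixes partial parities. Their paper also describes the well-structured branching programs of Itsykson et al., whose nodes carry parity labels. Rectangle bounds for codes appear in Ďuriš et al. (2004) and Mengel (2016). Komarath et al. (2020) exchange parse subtrees to characterize the monotone complexity of homomorphism polynomials by treewidth, and Proposition 5 is an analogue for codes. My final count, which finds one wide node per codeword, follows the source and this line of work.

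The shortest route to Theorem 3 that I can assemble from earlier work uses Theorem 1 and Lemma 2, and then takes four steps:

1. Prune the network to a smooth decomposable circuit.
2. Show that the proof trees through a gate form a rectangle.
3. Bound the size of a rectangle in a code.
4. Extract a branch tree from each proof tree and count.

The present proof builds the branch tree by a single induction. In place of the first three steps it has the one-line identities (5), (6) and (7).

## 6 Discussion: What Is Removed and What Is Covered

**Comparison with the source.** The table accounts for each step of the source's Appendix B.

| In the source | Here |
|---|---|
| Integer points of the code polytope, and convex separation on two domains (Lemmas 20, 21) | Two test scores (Lemma 2) |
| Contexts and cross-substitution for degree, scope and rectangle (Lemma 22) | One subtraction, (7) |
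| Partition of the code into maximal rectangles (Lemma 23) | The kernel of one linear map, (6) |
| Reducing an unrolled parse and tracing a cut back to a DAG node | The induction in Lemma 4 |
| Covering count | The same count |

**Weaker hypotheses.** Theorem 3 never counts deformed minima. They may be free of charge and have any finite fan-in, with the same proof. Moreover, (3) is used only for $u\in\{0,1,2\}^{X\times\Sigma}$, where both sides of (4) are integers. A network of size below $q^\rho$ therefore has error at least $t-O(1)$ on one of these finitely many rays.

**Scalars and grids.** Setting $A_{\mu w}=\mu A_w$ extends the proof of Theorem 1 to multiplication by scalars $\mu>0$, which gives the source's Theorem 7. The code bound uses integer exponents and, as in the source, is claimed only for networks without scalar gates. The source's $2^{\Omega(\sqrt n)}$ example substitutes $\rho=k-1$ for the cycle code of the $k\times k$ grid into (2). That width computation does not involve networks and is not repeated here.

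## 7 Conclusion

In a network that realizes a linear code, every node that helps produce a codeword has one scope and one syndrome, just as a trellis state does. Additivity alone forces this, whatever the sharing or smoothing. Counting states gives the barrier $q^\rho$, and counting pairs of states at addition gates gives the nearly exact bound $q^\kappa$.

## Reproducibility statement

No cited result is used as a step in the proofs of Theorems 1 and 3 or Proposition 5. There are no experiments.

## AI use statement

An AI system produced this note. The proofs have not been checked by a proof assistant.

## A Proof of Proposition 5

This appendix is not needed for (2).

*Widths.* At an internal vertex $x$ with parts $K,K',K''$, consider the linear map

$$\pi_{K,K'}:\ c\mapsto(Hc_K,\ Hc_{K'})\qquad(c\in\mathcal C).$$

Its kernel is $\mathcal C_K\oplus\mathcal C_{K'}\oplus\mathcal C_{K''}$, so its rank is $\kappa_x$. By (6),

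$$\lambda(K)\le\kappa_x\le\lambda(K)+\lambda(K') \tag{9}$$

for any ordering of the three parts. Since $n\ge3$, every edge meets an internal vertex. Hence $\rho\le\kappa\le2\rho$.

*Lower bound.* Fix $c\in\mathcal C$ and take its tree from the proof of Theorem 3. After the root is suppressed, some internal vertex $x$ has $\kappa_x\ge\kappa$. Lemma 4 created $x$ at an addition gate $w+w'$. The children of that gate have states $(\mathbf 1_K,Hc_K)$ and $(\mathbf 1_{K'},Hc_{K'})$, where $K,K'$ are the clusters of the children of $x$.

The gate thus determines $K$, $K'$ and $\pi_{K,K'}(c)$. Since $\pi_{K,K'}$ has rank at least $\kappa$, one gate serves at most a fraction $q^{-\kappa}$ of the codewords. At least $q^\kappa$ addition gates are needed.

*Upper bound.* This is the standard min-sum recursion on a minimal tree realization (Forney, 2003). Root a branch tree attaining $\kappa$ by subdividing an edge. For each cluster $L$ and each $s\in\{Hc_L:c\in\mathcal C\}$, define

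$$F(L,s)=\min\Big\{\sum_{i\in L}u_{i,y_i}\ :\ y\in\mathbb F_q^X\text{ is supported in }L,\ Hy=s\Big\}.$$

Then $F(X,0)=\Phi_{\mathcal C}(u)$. At a leaf, all the values together need at most $q$ literals and $q-1$ minima. If $L$ has child clusters $K,K'$, then

$$F(L,s)=\min\{F(K,p)+F(K',p')\ :\ (p,p')\in\pi_{K,K'}(\mathcal C),\ p+p'=s\}.$$

Indeed, each term on the right is the cost of a word allowed on the left. Conversely, let $y$ be allowed on the left, with $s=Hc_L$ and $c\in\mathcal C$. Then $y+c_{X\setminus L}\in\mathcal C$, so the pair $(Hy_K,Hy_{K'})$ occurs on the right, and its term is at most the cost of $y$.

The set $\pi_{K,K'}(\mathcal C)$ has $q^{\kappa_x}\le q^\kappa$ elements at a vertex $x$ other than the root. At the root it has $q^{\lambda(K)}\le q^\kappa$ elements, by (9). Each of the $n-1$ joins therefore uses at most $2q^\kappa$ gates, and the total size is at most $2n(q+q^\kappa)$. □
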